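\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[The optimal remainder for multiple means]{The optimal remainder in the estimation of multiple high-dimensional means}
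\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent Gaussian samples are observed from $B$ distributions with unknown means and covariances, and one of the means is to be estimated. Blanchard, Fermanian and Marienwald showed that $Q$-aggregation attains the relative risk $r$ of an oracle that knows the neighbours of the target, up to a remainder of order $\delta^{1/2}$. For homogeneous tasks, $\delta$ is $\log B$ divided by an effective dimension. We construct a tuning-free estimator that satisfies a stronger form of their oracle inequality and has relative risk at most $r+C\{\delta+\min(r^{2/3}\delta^{1/3},\delta^{1/2})\}$. It therefore matches the oracle to first order as soon as $r\gg\delta$, instead of $r\gg\delta^{1/2}$. A lower bound for isotropic tasks shows that this remainder is minimax optimal in each of its three regimes. It also determines how noisy the neighbours may be before the oracle becomes unattainable. The estimator is explicit, but is not computationally efficient.
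\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the estimation of a high-dimensional mean when samples from many other distributions are available, and nothing is known about which of them resemble the one of interest. We work in the Gaussian model of \citet{BFM}. With $[B]:=\{1,\dots,B\}$ and $B\ge2$, we observe independent vectors of $\R^d$,
\begin{equation}\label{eq:model}
X_i^{(k)}\sim\cN(\mu_k,\Sigma_k),\qquad i\in[N_k],\quad k\in[B].
\end{equation}
In their terminology, each distribution is a \emph{task} and each sample a \emph{bag}. We call task~1 the \emph{target} and the others \emph{sources}. An estimator of $\mu_1$ is judged by its \emph{relative risk}, which is its quadratic risk divided by that of the empirical mean of the first bag.

An oracle that knows which sources are close to the target achieves a relative risk $r\le1$. The main theorem of \citet{BFM} provides a data-driven convex combination of the empirical means with relative risk at most about $r+C\sqrt\delta$. For homogeneous tasks of effective dimension $d^{\rm e}$, here $\delta=(\log B)/d^{\rm e}$. This guarantee is close to $r$ only if $r\gg\sqrt\delta$. For instance, if $m$ tasks share the mean of the target then $r\le1/m$, but the guarantee stops improving at $m\approx\delta^{-1/2}$. We address three questions.
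\begin{enumerate}
\item[(a)] Can the oracle still be approached when $r$ is below $\sqrt\delta$?
\item[(b)] What is the exact order of the best possible remainder?
\item[(c)] How much noisier than the target may its neighbours be?
\end{enumerate}
The last question is raised in the conclusion of \citet{BFM}.

Theorem~\ref{th:main} gives a single estimator, for unknown and unequal covariances, that satisfies their oracle inequality and also has relative risk at most $r+C\Phi(r,\delta)$, where
\begin{equation}\label{eq:Phi}
\Phi(r,\delta):=\delta+\min\big(r^{2/3}\delta^{1/3},\,\delta^{1/2}\big).
\end{equation}
For $\delta\le1$, this remainder has order $\delta$ if $r\le\delta$, order $r^{2/3}\delta^{1/3}$ if $\delta\le r\le\delta^{1/4}$, and order $\delta^{1/2}$ if $r\ge\delta^{1/4}$. Theorem~\ref{th:minimax} shows that none of the three regimes can be improved. It covers isotropic sources that are $\varsigma$ times noisier than the target, for which $\delta=\varsigma(\log B)/d$, and so also answers (c).

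\medskip\noindent{\bf Relation to previous work.}
The square-root remainder reflects the accuracy with which two high-dimensional means can be compared. It appears in \citet{MFB} and \citet{BFM}, and persists in the recent analysis of \citet{FLB}. We get past it by letting the sources evaluate averages of other sources before the target is used. The tools come from prediction with specialists and from $Q$-aggregation. Section~\ref{se:previous} gives the details and credits.

Section~\ref{se:setting} fixes the notation. Sections~\ref{se:list} and~\ref{se:agg} describe the two steps of the estimator, and the latter contains the main theorem. Section~\ref{se:minimax} treats optimality. The proofs are in the Supplemental.

\section{Setting and notation}\label{se:setting}

\subsection{Risk and effective dimension}
Let $R_1(\wh\mu):=\E\nm{\wh\mu-\mu_1}^2$. The empirical mean of bag $k$ is $Y_k=\mu_k+\xi_k$, where $\xi_k\sim\cN(0,\Gamma_k)$ and $\Gamma_k:=\Sigma_k/N_k$. With $\nm{\cdot}_\infty$ the operator norm, put
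\[
\Delta_k:=\mu_k-\mu_1,\quad s_k^2:=\tr\Gamma_k,\quad \sigma_k^2:=\nm{\Gamma_k}_\infty,\quad
d_k^{\rm e}:=\frac{s_k^2}{\sigma_k^2},\quad d_k^\bullet:=\frac{s_k^4}{\tr\Gamma_k^2},\quad D:=\min_{k\in[B]}d_k^{\rm e}.
\]
One always has $d^{\rm e}_k\ge\sqrt{d_k^\bullet}$. We write $\nm v_\Gamma^2:=v^T\Gamma v$ and $I:=\{2,\dots,B\}$. The letters $c,C$ in bounds denote positive absolute constants, which may change from line to line. All minimisers are chosen measurably.

\subsection{Assumptions}
\begin{assumption}[{\bf SS}, sample sizes]
$N_1\ge2+\log B$, and for all $k$, $N_k\ge2$ and $\Sigma_k\neq0$.
\end{assumption}
Suitably scaled orthogonal contrasts of bag $k$ give $N_k-1$ independent $\cN(0,\Gamma_k)$ vectors, which are independent of $Y_k$. We call the first of them $Z_k$. For the target, let $\wh\Gamma$ be the average of $ZZ^T$ over the other $J:=N_1-2$ contrasts $Z$. We say that the tasks are \emph{homogeneous} if all $\Gamma_k$ are equal. This case serves only as an illustration.

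\subsection{The oracle and the known bounds}
For a nonempty $V\subseteq[B]$, let
\[
s^2(V):=\Big(\sum_{k\in V}s_k^{-2}\Big)^{-1},\qquad \kappa(V):=|V|\,s^2(V)\max_{k\in V}s_k^{-2}.
\]
Thus $\kappa(V)\in[1,|V|]$ is the ratio of the largest precision in $V$ to the average precision.

\begin{definition}
For $V\ni1$, put $\tau:=\max_{k\in V}\nm{\Delta_k}^2/s_1^2$, $\nu:=s^2(V)/s_1^2$ and
\[
r(V):=\frac{\tau(1-\nu)+\nu}{1+\tau(1-\nu)},\qquad \delta(V):=\frac{\kappa(V)\log B}{D}.
\]
\end{definition}
The number $r(V)$ is the oracle relative risk $\mathcal B(\tau,\nu)$ of \citet{BFM}. They show that it is asymptotically minimax when $V$ and $\tau$ are given. If $V\ne\{1\}$, a direct computation gives
\begin{equation}\label{eq:rx}
r(V)=\frac{x}{1+x},\qquad\text{where } x:=\tau+\frac{s^2(V\setminus\{1\})}{s_1^2}.
\end{equation}

For $\omega$ in the simplex $\mathcal S_B$, let $R_1(\omega):=R_1(\sum_k\omega_kY_k)$ and
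\[
Q_1(\omega):=\sum_{k\in I}\omega_k\big(\Delta_k^T\Gamma_1\Delta_k+\tr\Gamma_1\Gamma_k\big)^{1/2}
=\sum_{k\in I}\omega_k\big(\E\nm{Y_k-\mu_1}_{\Gamma_1}^2\big)^{1/2}.
\]
Theorem~2 of \citet{BFM} states that, for $\log(17B)\le u_0\le(N_1-1)/2$, their estimator has risk at most
\begin{equation}\label{eq:BFM}
\min_{\omega\in\mathcal S_B}\Big[(1+CBe^{-u_0/2})R_1(\omega)+C\sqrt{u_0}\,Q_1(\omega)\Big]+Cs_1^2\frac{u_0}{\sqrt{d_1^\bullet}}.
\end{equation}
Their corollary compares the relative risk with $r(V)$. Its remainder is $C\varsigma\sqrt{u_0/d_1^{\rm e}}$, where $\varsigma\ge1$ bounds $(\tr\Gamma_k^2/\tr\Gamma_1^2)^{1/2}$ on $V$.

\section{A ``specialists'' approach}\label{se:list}

Choosing among all averages of $m$ sources with the target bag alone costs about $m(\log B)/D$ in relative risk. The idea of this section is to let the $m$ neighbours share that cost. Using the sources only, we build a short list of vectors, one of which is almost as accurate as the oracle average.

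\subsection{Construction of the lists}
Let $t_k:=\nm{Z_k}^2$, an estimate of $s_k^2$. For $u,u'\in\R^I$ and nonempty $A\subseteq I$, put
\[
Y_u:=\sum_{k\in I}u_kY_k,\qquad [u,u']:=\sum_{k\in I}t_ku_ku'_k,\qquad p(A):=\sum_{k\in A}\frac1{t_k},\qquad w^A_k:=\frac{\one\{k\in A\}}{t_k\,p(A)}.
\]
We abbreviate $Y_A:=Y_{w^A}$, and define $\mu_u,\xi_u,\mu_A,\xi_A$ in the same way. Note that $[w^A,w^A]=1/p(A)$.

For each $n\in\{1,2,4,\dots\}$ with $2n\le B$, fix a family of at most $4B^2$ \emph{colourings} $\chi:I\to\{0,1\}\times[n]$ such that, for a uniformly drawn member, the colours $\chi(k)$ are uniform and pairwise independent. To obtain one, embed $I$ in the field with $2^j\in[B,2B)$ elements, and keep the first $\log_2(2n)$ bits of each affine map of that field \citep[cf.][]{CW}. A colouring defines classes $I_{h,i}:=\chi^{-1}(h,i)$ and halves $I_h:=\bigcup_iI_{h,i}$.

A \emph{configuration} consists of $\lambda,m\in[B]$, a temperature $T$ with $1/T\in[B^3]$, a value of $n$, and a colouring with two nonempty halves. There are at most $4B^8$ configurations. For each of them we run two passes, $h=0$ and $h=1$.

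In pass $h$, a \emph{specialist} is a pair $(S,S^\circ)$ with $\emptyset\ne S\subseteq I_h$, $S^\circ\subseteq I_{1-h}$ and $|S|,|S^\circ|\le m$. It proposes the weights $w^S$ and is evaluated only on the sources in $S^\circ$. Start from the uniform distribution $W_0$ on the specialists. In round $i=1,\dots,n$, do the following for every $A\subseteq I_{1-h,i}$ with $1\le|A|\le m$.
\begin{enumerate}
\item Let $\mathcal E_A$ be the set of specialists with $S^\circ\cap I_{1-h,i}=A$, and let $\pi_A:=W_{i-1}(\,\cdot\,|\,\mathcal E_A)$.
\item With $L_A(w):=\lambda\nm{Y_w-Y_A}^2-(\lambda-1)[w,w]$, let $\rho_A$ minimise
\begin{equation}\label{eq:crit1}
\tfrac12L_A(\E_\rho w^S)+\tfrac12\E_\rho L_A(w^S)+\frac{T}{p(A)}\KL(\rho,\pi_A)
\end{equation}
over the distributions $\rho$ on $\mathcal E_A$. Record $\wh w_A:=\E_{\rho_A}w^S$.
\item On $\mathcal E_A$, set $W_i:=W_{i-1}(\mathcal E_A)\,\rho_A$.
\end{enumerate}
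Specialists with $S^\circ\cap I_{1-h,i}=\emptyset$ keep their mass. The sets $\mathcal E_A$ of one round are disjoint, so $W_i$ is again a probability distribution.

\begin{definition}
For an integer $\ell\ge1$, the list $\cF_\ell$ consists of the vectors $Y_A$ with $1\le|A|\le\ell$ and, for every configuration, of the vectors $\frac12(Y_{\wh w_{A_0}}+Y_{\wh w_{A_1}})$, where $A_h$ is a set treated in pass $h$ and $|A_0|,|A_1|\le\ell$.
\end{definition}
The lists are nested, lie in the convex hull of $(Y_k)_{k\in I}$, and are constant for $\ell\ge B$. Their size is at most $B^\ell+4B^{8+2\ell}\le B^{13\ell}$.

\subsection{Accuracy of the lists}
\begin{proposition}\label{pr:list}
Assume {\rm({\bf SS})} and put $c_0:=2^{-20}$. Let $U\subseteq I$ have $m\ge1$ elements, with $\nm{\Delta_k}\le\varrho$ for all $k\in U$. Let $\lambda$ be an integer such that $100\le\lambda\le B$ and $\lambda^2m\log B\le c_0D$. Put $\ell:=\lfloor96\lambda^2\kappa(U)\rfloor$. With probability at least $1-B^{-4}$,
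\[
\min_{f\in\cF_\ell}\nm{f-\mu_1}^2\le\Big(1+\frac C\lambda\Big)\big(\varrho^2+s^2(U)\big)+Cs^2(U)\frac{\lambda^2m\log B}{D}.
\]
\end{proposition}
For homogeneous tasks, neither $\ell$ nor the last term depends on $m$. Two features of the construction give the leading constant one. First, the two passes average disjoint sets of sources, so combining them recovers the variance lost by halving. Second, $L_A$ estimates, up to a constant, the variance plus $\lambda$ times the squared bias. This extra weight is needed because a small bias relative to the neighbours may point away from the target.

\section{Aggregating James--Stein estimators}\label{se:agg}

We now shrink $Y_1$ towards the elements of the lists and aggregate the results. The natural penalty for level $\ell$ is $\sigma_1^2\ell\log B$. Since $\sigma_1$ is unknown and $N_1$ may be small, we compute the penalty from the contrast $Z_1$ instead.

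\subsection{The estimator}
Let $q$ be the number exceeded in absolute value with probability $B^{-4}$ by a Student variable with $J$ degrees of freedom. Put $a_{kl}:=2q\nm{Y_k-Y_l}_{\wh\Gamma}$. For $\ell<B$, define the compact set
\begin{equation}\label{eq:dict}
\cK_\ell:=\big(\cF_\ell\times\{0\}\big)\ \cup\ \bigcup_{l\in I}\conv\{(Y_k,a_{kl}):k\in I\}\ \subseteq\ \R^d\times\R_+.
\end{equation}
Define $\cK_B$ likewise, with $\conv\{Y_k:k\in I\}$ in place of $\cF_\ell$. The second coordinate plays the role of the penalty of \citet{BFM}. For $z\in\R^d$, let $\gamma_\ell(z)$ be the smallest $\gamma\ge0$ such that
\[
\ip{z,f-f'}\le\gamma\nm{f-f'}+a+a'\qquad\text{for all }(f,a),(f',a')\in\cK_\ell.
\]

Put $\wh s:=\nm{Z_1}$. A \emph{candidate} is a triple $\mathsf c=(f,a,\ell)$ with $\ell\in[B]$, $(f,a)\in\cK_\ell$ and $\nm{Y_1-f}\ge\wh s/2$. Its shrinkage factor, James--Stein estimator and penalty are
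\[
b_{\mathsf c}:=\frac{\wh s^2}{\nm{Y_1-f}^2},\qquad g_{\mathsf c}:=Y_1-b_{\mathsf c}(Y_1-f),\qquad \pen(\mathsf c):=2^{14}\big(\gamma_\ell(Z_1)^2+b_{\mathsf c}a\big).
\]
Let $\wh\rho$ minimise
\begin{equation}\label{eq:crit2}
\tfrac12\nm{Y_1-\E_\rho g_{\mathsf c}}^2+\E_\rho\Big[\tfrac12\nm{Y_1-g_{\mathsf c}}^2-2\wh s^2b_{\mathsf c}+\pen(\mathsf c)\Big]
\end{equation}
over the distributions $\rho$ on the compact set of candidates. Our estimator is $\wh\mu:=\E_{\wh\rho}\,g_{\mathsf c}$. If there is no candidate, we set $\wh\mu:=Y_1$.

\begin{proposition}\label{pr:agg}
Assume {\rm({\bf SS})}. Fix $\ell\in[B]$ and $b\in[0,1]$. Let $(f,a)\in\cK_\ell$ be a function of the source bags and of $\wh\Gamma$, which may involve the true parameters. Then
\[
R_1(\wh\mu)\le(1-b)^2s_1^2+b^2\,\E\nm{f-\mu_1}^2+C\big(b\,\E a+\sigma_1^2\,\ell\log B\big).
\]
\end{proposition}

\subsection{Main result}
\begin{theorem}\label{th:main}
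In model \eqref{eq:model}, assume {\rm({\bf SS})}. There is an absolute constant $C$ such that the estimator $\wh\mu$ satisfies both
\begin{equation}\label{eq:mainA}
R_1(\wh\mu)\le\min_{\omega\in\mathcal S_B}\Big[R_1(\omega)+C\sqrt{\log B}\,Q_1(\omega)\Big]+Cs_1^2\frac{\log B}{d_1^{\rm e}}
\end{equation}
and, with $\Phi$ as in \eqref{eq:Phi},
\begin{equation}\label{eq:mainB}
\frac{R_1(\wh\mu)}{s_1^2}\le\min_{1\in V\subseteq[B]}\Big[r(V)+C\,\Phi\big(r(V),\delta(V)\big)\Big].
\end{equation}
\end{theorem}

\subsection{Comparison with the earlier oracle inequality}
Inequality \eqref{eq:mainA} implies the bound \eqref{eq:BFM} for every admissible $u_0$, up to the value of $C$, because $\log B\le u_0$ and $d_1^{\rm e}\ge\sqrt{d_1^\bullet}$. Its leading constant is exactly one, and its condition on $N_1$ is weaker. The conditions that ({\bf SS}) places on the sources are not needed for \eqref{eq:mainA}. Sources that violate them can be left out of Section~\ref{se:list}, since the proof of \eqref{eq:mainA} uses only the size of the lists and their inclusion in the convex hull.

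The main gain is \eqref{eq:mainB}. The relative risk is at most $(1+o(1))\,r(V)$ as soon as $\delta(V)=o(r(V))$. No condition is placed on the means outside $V$. For example, suppose that the tasks are homogeneous and that $m$ of them, including the target, have mean $\mu_1$. With $\delta=(\log B)/d_1^{\rm e}$,
\[
\frac{R_1(\wh\mu)}{s_1^2}\le\frac1m\Big(1+C(m\delta)^{1/3}+Cm\delta\Big).
\]
The full gain of pooling is thus obtained for $m=o(1/\delta)$, compared with $m=o(1/\sqrt\delta)$ from the earlier bound. Note that \eqref{eq:mainB} involves the smallest effective dimension of all tasks, whereas \eqref{eq:mainA} involves only that of the target.

\section{Minimax results}\label{se:minimax}

The lower bound of \citet{BFM} treats the set of neighbours as known. To measure the cost of finding it, we fix only the value of the oracle risk.

\begin{definition}
Let $\varsigma\ge1$, and fix sample sizes satisfying ({\bf SS}). The class $\mathcal P(r,\varsigma)$ consists of the distributions \eqref{eq:model} with $\Gamma_1=I_d$, $\Gamma_k=\varsigma I_d$ for $k\in I$, and any means such that $\min_{V\ni1}r(V)\le r$.
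\end{definition}

\begin{theorem}\label{th:minimax}
There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $B\ge d^4$ and $\varsigma/d\le r\le1/2$. Put $\delta:=\min(1,\varsigma(\log B)/d)$. Then
\[
r+c\,\Phi(r,\delta)\ \le\ \inf_{\widetilde\mu}\ \sup_{\mathcal P(r,\varsigma)}\frac{R_1(\widetilde\mu)}{s_1^2}\ \le\ r+C\,\Phi(r,\delta).
\]
The infimum is over all estimators, which may depend on $r$ and $\varsigma$. The upper bound is attained by $\wh\mu$, which uses neither.
\end{theorem}

Since $\delta/r\le\Phi(r,\delta)/r\le\delta/r+(\delta/r)^{1/3}$, we obtain the exact range in which the oracle can be approached.

\begin{corollary}\label{co:iff}
Along any sequence of parameters as in Theorem~\ref{th:minimax}, the minimax relative risk is $(1+o(1))\,r$ if and only if $\varsigma\log B=o(rd)$.
\end{corollary}

\citet{BFM} suspected that neighbour detection makes their lower bound too small for very inhomogeneous tasks. Corollary~\ref{co:iff} confirms this, and places the transition at $\varsigma\asymp rd/\log B$. For fixed $r$ and $B$ polynomial in $d$, sufficiency can also be derived from \eqref{eq:BFM}, although their corollary requires $\varsigma=o(\sqrt{d/\log B})$.

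The construction behind the lower bound explains the exponent $2/3$. Most sources have mean zero. A hidden group of $m$ sources is moved towards the target by $\beta s_1$. With $\nu=\varsigma/m$, the move cannot be exploited as long as $\beta^4\lesssim\nu\delta$ and $\beta^2r\lesssim\delta$. The oracle gains about $\beta\sqrt r$ in squared bias and pays $\nu$ in variance. Balancing these quantities gives $\min(r^{2/3}\delta^{1/3},\delta^{1/2})$.

\section{Relation and comparison to previous work}\label{se:previous}

\subsection{Multi-task and transfer learning}
\citet{FLB} refine the $Q$-aggregation analysis for kernel mean embeddings, a bounded setting that we do not treat. Their guaranteed gain remains capped by the square root of the effective dimension. \citet{CM} study the worst-case ratio between adaptive and oracle risks up to constant factors, and ask whether the penalty in \citet{BFM} is intrinsic. For equal sample sizes they obtain adaptation with about $\sqrt d$ sources, and impossibility with many more than $d$. For homogeneous Gaussian tasks $r(V)\ge1/B$, so \eqref{eq:mainB} bounds the ratio of the relative risk to $\min_Vr(V)$ by $1+o(1)$ whenever $B\log B=o(d_1^{\rm e})$. \citet{Jing} attain a covariance-weighted oracle asymptotically, under a separation condition on the sources.

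\subsection{Aggregation, online learning and clustering}
The update of Section~\ref{se:list}, which preserves the total mass of the active experts, is that of \citet{FSSW}. Its use to obtain guarantees on many overlapping groups follows \citet{BL} and \citet{TH}. Criteria \eqref{eq:crit1} and \eqref{eq:crit2} are forms of $Q$-aggregation \citep{DRZ,DRXZ}. Mixtures of shrinkage estimators were studied by \citet{George} and \citet{LB}. Penalties computed from a copy of the noise are in the spirit of \citet{Kol} and \citet{BBL}.

Producing a short list and selecting from it with trusted data is the scheme of list-decodable estimation \citep{CSV,DKS}. In our setting the number of useful points is below the dimension, their means are unequal, and the leading constant matters. In high-dimensional clustering it is known that searching over whole groups beats pairwise comparison, and there is evidence that this has a computational price \citep{EGV}. Our lower bound uses a second moment argument of the kind developed for planted models by \citet{Banks}.

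\section{Conclusion}

The price of not knowing the neighbours of a Gaussian mean is of order $\delta+\min(r^{2/3}\delta^{1/3},\delta^{1/2})$. The square-root remainder is therefore optimal only when the oracle risk is at least of order $\delta^{1/4}$. Our estimator enumerates subsets of sources, and we do not know the best remainder achievable in polynomial time. The lower bound is proved for isotropic tasks with $B\ge d^4$. Sharp remainders for fewer tasks, for each fixed covariance spectrum, and for non-Gaussian data are not determined here.

\begin{thebibliography}{99}\small
\bibitem[Banks et al.(2018)]{Banks} Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.
\bibitem[Bartlett et al.(2002)]{BBL} Bartlett, P., Boucheron, S. and Lugosi, G. (2002). Model selection and error estimation. \emph{Mach. Learn.} 48.
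\bibitem[Birg\'e(2001)]{Birge} Birg\'e, L. (2001). An alternative point of view on Lepski's method. \emph{IMS Lecture Notes Monogr. Ser.} 36.
\bibitem[Blanchard et al.(2024)]{BFM} Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
\bibitem[Blum and Lykouris(2020)]{BL} Blum, A. and Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. \emph{ITCS}.
\bibitem[Carter and Wegman(1979)]{CW} Carter, J. L. and Wegman, M. (1979). Universal classes of hash functions. \emph{J. Comput. System Sci.} 18.
\bibitem[Chakraborty and Maity(2026)]{CM} Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\bibitem[Charikar et al.(2017)]{CSV} Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.
\bibitem[Dai et al.(2012)]{DRZ} Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40.
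\bibitem[Dai et al.(2014)]{DRXZ} Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. \emph{Electron. J. Stat.} 8.
\bibitem[Diakonikolas et al.(2018)]{DKS} Diakonikolas, I., Kane, D. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}.
\bibitem[Even et al.(2024)]{EGV} Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
\bibitem[Fermanian et al.(2026)]{FLB} Fermanian, J.-B., Le Bars, B. and Bellet, A. (2026). Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233.
\bibitem[Freund et al.(1997)]{FSSW} Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. \emph{STOC}.
\bibitem[George(1986)]{George} George, E. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.} 14.
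\bibitem[Jing et al.(2026)]{Jing} Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.
\bibitem[Koltchinskii(2001)]{Kol} Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. \emph{IEEE Trans. Inform. Theory} 47.
\bibitem[Laurent and Massart(2000)]{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\bibitem[Leung and Barron(2006)]{LB} Leung, G. and Barron, A. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52.
\bibitem[Marienwald et al.(2021)]{MFB} Marienwald, H., Fermanian, J.-B. and Blanchard, G. (2021). High-dimensional multi-task averaging and application to kernel mean embedding. \emph{AISTATS}.
\bibitem[Tosh and Hsu(2022)]{TH} Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}.
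\end{thebibliography}

\bigskip
\begin{center}\textsc{Supplemental material}\end{center}
\appendix

\section{Proofs for Section~\ref{se:list}}

Throughout this section the hypotheses of Proposition~\ref{pr:list} hold. In particular $B\ge100$. Put
\[
v:=s^2(U),\qquad \kappa:=\kappa(U),\qquad \varepsilon:=15\sqrt{8m(\log B)/D},\qquad \eta:=\lambda\varepsilon.
\]
The choice of $c_0$ ensures that $\eta\le1/24$.

\subsection{A concentration lemma}
We use the following standard inequality \citep{LM,Birge}, which is also stated in the supplement of \citet{BFM}. If $X\sim\cN(y,\Gamma)$, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:LM}
\big|\nm X^2-\E\nm X^2\big|\le2\sqrt{(\tr\Gamma^2+2y^T\Gamma y)x}+2\nm\Gamma_\infty x.
\end{equation}
If $\nm\Gamma_\infty\le\tr\Gamma/D$ and $x\le D$, the right side is at most $5\sqrt{x/D}\,\E\nm X^2$. For $x=8m\log B$ this equals $(\varepsilon/3)\E\nm X^2$.

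For $z=(y,u)\in\R^d\times\R^I$, let $X(z):=y+\xi_u$. Define the inner product $\ip{z,z'}_*:=\ip{y,y'}+[u,u']$, with norm $\nm\cdot_*$.

\begin{lemma}\label{le:iso}
The event $\mathcal T:=\{|t_k-s_k^2|\le\varepsilon s_k^2/3\text{ for all }k\in I\}$ has probability at least $1-B^{-5}$. Condition on $t=(t_k)\in\mathcal T$. Let $\mathcal Z\subseteq\R^d\times\R^I$ have at most $3B^m$ elements, which may depend on $t$. With conditional probability at least $1-B^{-5}$,
\begin{equation}\label{eq:iso}
\big|\ip{X(z),X(z')}-\ip{z,z'}_*\big|\le\varepsilon\nm z_*\nm{z'}_*\qquad\text{for all }z,z'\in\mathcal Z.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:LM} applied to each $Z_k$, since $2B^{1-8m}\le B^{-5}$.

The $\xi_k$ are independent of $t$, and the covariance $\sum_ku_k^2\Gamma_k$ of $X(z)$ has operator norm at most its trace divided by $D$. On $\mathcal T$, $\nm z_*^2$ is within a factor $1\pm\varepsilon/3$ of $\E[\nm{X(z)}^2\,|\,t]$. Hence, for each fixed $z$, \eqref{eq:LM} gives $|\nm{X(z)}^2-\nm z_*^2|\le\varepsilon\nm z_*^2$ with probability at least $1-2B^{-8m}$. Apply this to $z/\nm z_*\pm z'/\nm{z'}_*$ for all nonzero $z,z'\in\mathcal Z$, and polarise. The probability of failure is at most $36B^{-6m}\le B^{-5}$.
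\end{proof}

\subsection{Proof of Proposition~\ref{pr:list}}
We condition on $t\in\mathcal T$. Then $1/p(U)\le(1+\varepsilon)v$.

Suppose first that $m<4\kappa\lambda^2$. Then $Y_U\in\cF_\ell$. Lemma~\ref{le:iso} for the single element $(\mu_U-\mu_1,w^U)$ gives $\nm{Y_U-\mu_1}^2\le(1+\varepsilon)^2(\varrho^2+v)$. This suffices because $\varepsilon\le1/\lambda$. From now on, $m\ge4\kappa\lambda^2$.

\medskip\noindent{\bf First step: choice of a configuration.}
On $\mathcal T$ we have $\max_kw_k^U\le\alpha:=2\kappa/m$, and $\alpha\lambda^2\le1/2$. Let $n$ be the power of two with $1/4<n\alpha\lambda^2\le1/2$. Then $n\ge1$ and $2n\le m\le B$. We use the given $\lambda$ and $m$, and $1/T:=\min(B^3,\lfloor D/(128\lambda^2)\rfloor)\ge1$. Thus
\begin{equation}\label{eq:T}
128\lambda^2/D\le T\le B^{-3}+256\lambda^2/D.
\end{equation}

For a colouring, let $U_h:=U\cap I_h$, and call the sets $U_{h,i}:=U\cap I_{h,i}$ \emph{blocks}. Let $A$ be one of these sets, with $\vartheta:=1/2$ for $U_h$ and $\vartheta:=1/(2n)$ for a block. With the convention $0/0=0$, define its defect by
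\[
\mathrm{def}(A):=\lambda^2\Big(\frac1\vartheta\sum_{k\in A}w_k^U-1\Big)^2
+\frac{\lambda^2}{\vartheta^2\varrho^2}\Big\lVert\sum_{k\in A}w_k^U(\mu_k-\mu_U)\Big\rVert^2+\frac{|A|}{\vartheta m}.
\]
We have $\sum_kw_k^U(\mu_k-\mu_U)=0$ and $\sum_kw^U_k\nm{\mu_k-\mu_U}^2\le\varrho^2$. By pairwise independence, each of the first two terms has mean at most $\lambda^2\alpha/\vartheta\le1$ over the colourings. The third has mean~1. We can therefore fix a colouring, depending on $t$ but not on the $Y_k$, with
\[
\sum_{h=0,1}\Big(\mathrm{def}(U_h)+\frac1n\sum_{i\in[n]}\mathrm{def}(U_{h,i})\Big)\le12.
\]
Call a set \emph{good} if its defect is at most 24. Then $U_0$ and $U_1$ are good, and so are at least $n/2$ blocks of each half. Since $\sum_{k\in A}w_k^U=p(A)/p(U)$ and $\lambda\ge100$, a good set is nonempty and satisfies
\begin{equation}\label{eq:good}
p(A)\ge(1-5/\lambda)\,\vartheta\,p(U),\qquad \nm{\mu_A-\mu_U}\le6\varrho/\lambda.
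\end{equation}
A good block has at most $12m/n\le96\kappa\lambda^2$ elements, hence at most $\ell$.

Put $w_h:=w^{U_h}$ and $w_*:=(w_0+w_1)/2$. By \eqref{eq:good},
\begin{equation}\label{eq:var}
[w_h,w_h]\le2(1+C/\lambda)v,\qquad [w_*,w_*]=\tfrac14\sum_h[w_h,w_h]\le(1+C/\lambda)v.
\end{equation}
We apply Lemma~\ref{le:iso} to the following elements, of which there are at most $B^m+B+1$:
\begin{itemize}
\item $z_S:=(\mu_{u_S},u_S)$ with $u_S:=w^S-w_h$, for $h=0,1$ and $S\subseteq I_h$ with $1\le|S|\le m$;
\item $z'_A:=(y_A,w_h)$ with $y_A:=\mu_{U_h}-\mu_A$, for $h=0,1$ and each good block $A\subseteq U_{1-h}$;
\item $z_*:=(\mu_{w_*}-\mu_1,w_*)$.
\end{itemize}
Note that $X(z_S)=Y_{u_S}$ and $\nm{y_A}\le12\varrho/\lambda$. The pathwise inequalities below are stated on the event \eqref{eq:iso}.

\medskip\noindent{\bf Second step: one round.}
Fix a pass $h$ and write $w:=w_h$. Let $j^*$ be the specialist with $S=U_h$ whose set $S^\circ$ is the union of the good blocks of $U_{1-h}$. Let $A=U_{1-h,i}$ be a good block, so that $j^*\in\mathcal E_A$ in round $i$. Put
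\[
\beta:=\frac T{p(A)},\qquad \bar u:=\wh w_A-w=\E_{\rho_A}u_S,\qquad
E_A:=\E_{\rho_A}\big[\lambda\nm{\mu_{u_S}}^2+[u_S,u_S]\big].
\]
Then $\E_{\rho_A}\nm{z_S}_*^2\le E_A$ and $\lambda\nm{\mu_{\bar u}}^2\le E_A$. Expand $L_A(w+u)=L_A(w)+2G(u)+H(u)$, where
\begin{align*}
G(u)&=[w,u]+\lambda\big(\ip{X(z'_A),Y_u}-[w,u]\big)-\lambda\ip{\xi_A,Y_u},\\
H(u)&=\lambda\nm{Y_u}^2-(\lambda-1)[u,u].
\end{align*}

The entropy in \eqref{eq:crit1} has inward derivative $-\infty$ on the boundary of the simplex, and the other terms are smooth. So, by induction on the rounds, all $W_i$ and $\rho_A$ have full support. The derivative of \eqref{eq:crit1} at $\rho_A$ towards the point mass at $j^*$ therefore vanishes. No convexity is needed for this. As $u_S=0$ for $j^*$, we get
\begin{equation}\label{eq:stat}
\beta\log\frac{\rho_A(j^*)}{\pi_A(j^*)}=\beta\KL(\rho_A,\pi_A)+2G(\bar u)+H(\bar u)+\tfrac12\E_{\rho_A}H(u_S).
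\end{equation}
Let $K_A:=\sqrt\lambda\nm{y_A}+\eta\nm{z'_A}_*$. Averaging \eqref{eq:iso} over one or two independent draws from $\rho_A$ gives
\begin{gather*}
\lambda\big(\ip{X(z'_A),Y_{\bar u}}-[w,\bar u]\big)\ge\lambda\ip{y_A,\mu_{\bar u}}-\eta\nm{z'_A}_*\sqrt{E_A}\ge-K_A\sqrt{E_A},\\
H(\bar u)\ge[\bar u,\bar u]-\eta E_A,\qquad \E_{\rho_A}H(u_S)\ge(1-\eta)E_A,\qquad \E_{\rho_A}\nm{Y_{u_S}}^2\le2E_A.
\end{gather*}
To control the term involving $\xi_A$, define
\[
M_A:=\E_{\pi_A}\exp\Big(\frac1\beta\Big(2\lambda\ip{\xi_A,Y_{u_S}}-\frac1{32}\nm{Y_{u_S}}^2\Big)\Big).
\]
The inequality $\E_\rho\phi\le\KL(\rho,\pi)+\log\E_\pi e^\phi$ yields
\[
2\lambda\ip{\xi_A,Y_{\bar u}}\le\beta\KL(\rho_A,\pi_A)+\beta\log M_A+E_A/16.
\]
Insert these bounds in \eqref{eq:stat}. The entropy terms cancel, and the coefficient of $E_A$ is $\frac12-\frac32\eta-\frac1{16}\ge\frac38$. Since $2K_A\sqrt{E_A}\le E_A/8+8K_A^2$, we obtain
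\begin{equation}\label{eq:round}
[\wh w_A,\wh w_A]-[w,w]+\frac{E_A}4-8K_A^2\le\frac T{p(A)}\Big(\log\frac{\rho_A(j^*)}{\pi_A(j^*)}+\log M_A\Big).
\end{equation}
Moreover, $K_A^2\le C(\varrho^2/\lambda+\eta^2v)$ by \eqref{eq:var} and the bound on $y_A$.

\medskip\noindent{\bf Third step: summing over the rounds.}
In the round of a good block $A$, the mass of $j^*$ is multiplied by $\rho_A(j^*)/\pi_A(j^*)$. In the other rounds it is unchanged. There are at most $B^{2m}$ specialists, so summing over the good blocks of $U_{1-h}$ gives
\[
\sum_A\log\frac{\rho_A(j^*)}{\pi_A(j^*)}=\log\frac{W_n(j^*)}{W_0(j^*)}\le2m\log B.
\]

We bound $\sum_A\log M_A$ conditionally on $t$ only. For $A=U_{1-h,i}$, the distribution $\pi_A$, the vectors $Y_{u_S}$ and the variables $M_{A'}$ of earlier rounds are functions of the $Y_k$ with $k\in I_h\cup\bigcup_{i'<i}I_{1-h,i'}$. The centred Gaussian vector $\xi_A$ is independent of these $Y_k$. Its covariance has norm at most $\sum_k(w_k^A)^2s_k^2/D\le2/(Dp(A))$. By \eqref{eq:T},
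\[
\frac12\Big(\frac{2\lambda}\beta\Big)^2\frac2{Dp(A)}=\frac{4\lambda^2}{\beta TD}\le\frac1{32\beta},
\]
so $M_A$ has conditional mean at most one. Hence $\E[\prod_AM_A\,|\,t]\le1$. By Markov's inequality, $\sum_A\log M_A\le5\log B$ with probability at least $1-B^{-5}$. We add this event, for both passes, to the two events of Lemma~\ref{le:iso}. The total probability of failure is at most $4B^{-5}\le B^{-4}$.

Multiply \eqref{eq:round} by $p(A)$ and sum over the good blocks. The right side is at most $7Tm\log B$. By \eqref{eq:good}, $\sum_Ap(A)\ge1/(5v)$. By \eqref{eq:T} and $m,\lambda\le B$, we have $Tm\log B\le1/\lambda+C\eta^2$. So each pass $h$ has a good block $A_h$ with
\begin{equation}\label{eq:pass}
[\wh w_{A_h},\wh w_{A_h}]+\tfrac14E_{A_h}\le[w_h,w_h]+\Lambda,\qquad \Lambda:=C\Big(\frac{\varrho^2+v}\lambda+\eta^2v\Big).
\end{equation}

\medskip\noindent{\bf Fourth step: combining the passes.}
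The vector $f:=\frac12(Y_{\wh w_{A_0}}+Y_{\wh w_{A_1}})$ belongs to $\cF_\ell$. We have $f-\mu_1=X(z)$ for $z:=z_*+\frac12\sum_h\E_{\rho_{A_h}}z_S$. Put $\bar E:=(E_{A_0}+E_{A_1})/2$. By \eqref{eq:iso} and bilinearity,
\[
\nm{f-\mu_1}^2\le\nm z_*^2+2\varepsilon\big(\nm{z_*}_*^2+\bar E\big).
\]
The first component of $z$ has squared norm at most
\[
\Big(\varrho+\sqrt{\bar E/\lambda}\Big)^2\le\Big(1+\frac{16}\lambda\Big)\varrho^2+\Big(\frac1{16}+\frac1\lambda\Big)\bar E.
\]
Its second component is $(\wh w_{A_0}+\wh w_{A_1})/2$, and the two vectors have disjoint supports. By \eqref{eq:pass}, it contributes at most $[w_*,w_*]+\Lambda/2-\bar E/8$ to $\nm z_*^2$. The total coefficient of $\bar E$ is $\frac1{16}+\frac1\lambda+2\varepsilon-\frac18<0$. Finally, $\nm{z_*}_*^2\le\varrho^2+[w_*,w_*]$ and $\varepsilon\le1/\lambda$. With \eqref{eq:var} we conclude that
\[
\nm{f-\mu_1}^2\le(1+C/\lambda)(\varrho^2+v)+C\eta^2v.
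\]
This is the claim, since $\eta^2=1800\lambda^2m(\log B)/D$.\qed

\section{Proofs for Section~\ref{se:agg}}

In the first two subsections we drop the index 1 from $Y_1,\xi_1,Z_1,\mu_1,s_1,\sigma_1$.

\subsection{Size of the penalties}
\begin{lemma}\label{le:width}
We have $q\le C\sqrt{\log B}$, and $\E\gamma_\ell(Z)^2\le C\sigma^2\ell\log B$ for all $\ell\in[B]$.
\end{lemma}
\begin{proof}
A standard normal variable exceeds $\sqrt{12\log B}$ in absolute value with probability at most $2B^{-6}$. Chernoff's bound gives $\PP(\chi_J^2\le e^{-11}J)\le e^{-5J}\le B^{-5}$. Since $2B^{-6}+B^{-5}\le B^{-4}$, the first claim follows.

For the second, condition on the source bags. Let $P$ be the orthogonal projection on the span of the differences $Y_k-Y_l$, $k,l\in I$. Then $\gamma_\ell(Z)\le\nm{PZ}$ and $\E\nm{PZ}^4\le3B^2\sigma^4$. This settles the case $\ell=B$.

Let $\ell<B$, and let $\mathcal A$ be the event that $|\ip{Z,Y_k-Y_l}|\le a_{kl}/2$ for all $k,l\in I$. For a fixed vector $y$, either $\ip{Z,y}=0$ almost surely or $\ip{Z,y}/\nm y_{\wh\Gamma}$ is Student with $J$ degrees of freedom. Thus $\PP(\mathcal A^c)\le B^{-2}$, and $\E[\gamma_\ell(Z)^2\one_{\mathcal A^c}]\le\sqrt3\sigma^2$.

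By \eqref{eq:dict}, $\cK_\ell$ is a union of at most $B^{14\ell}$ \emph{cells}, namely singletons and convex hulls. Each cell $K$ has a base point $f_K$ such that, on $\mathcal A$, $|\ip{Z,f-f_K}|\le a/2$ for all $(f,a)\in K$. For the $l$-th hull, take $f_K=Y_l$.

Fix $x>0$ and two cells $K,K'$. Among the pairs $(u,\alpha)=(f-f',a+a')$ with $(f,a)\in K$ and $(f',a')\in K'$, let $(u_0,\alpha_0)$ minimise $x\nm u+\alpha/2$. This pair is independent of $Z$. Hence $\ip{Z,u_0}\le x\nm{u_0}$ except with probability $e^{-x^2/(2\sigma^2)}$. If this holds together with $\mathcal A$, every pair satisfies
\[
\ip{Z,u}\le\ip{Z,u_0}+(\alpha_0+\alpha)/2\le x\nm u+\alpha.
\]
Therefore $\PP(\gamma_\ell(Z)>x,\ \mathcal A)\le B^{28\ell}e^{-x^2/(2\sigma^2)}$. Integrating the tail completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:agg}}
We condition on the source bags and on $\wh\Gamma$ until the last line. The sets $\cK_j$ and the pair $(f,a)$ are then fixed, and $\xi,Z$ are independent $\cN(0,\Gamma_1)$ vectors.

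\medskip\noindent{\bf First step: fluctuations.}
For $j\in[B]$ and integers $i\ge1$, let $(f_{ji},a^\circ_{ji})$ minimise $i\sigma\nm{f'-\mu}+a'$ over $(f',a')\in\cK_j$. Let $e$ and $e_{ji}$ be the unit vectors along $f-\mu$ and $f_{ji}-\mu$, taken to be zero if the difference vanishes. Define
\[
\Omega:=\max\Big\{\sigma,\ \big|\nm Z-\nm\xi\big|,\ |\ip{\xi,e}|,\ \max_j\big(\gamma_j(\xi)-\gamma_j(Z)\big),\ \sup_{j,i}\big(|\ip{\xi,e_{ji}}|-i\sigma\big)\Big\}.
\]
The norm and the functions $\gamma_j$ are 1-Lipschitz. For such a function $F$, the variable $F(\xi)-F(Z)$ is centred, and by Gaussian concentration it exceeds $x$ with probability at most $e^{-x^2/(4\sigma^2)}$. A union bound, which is summable in $i$, gives $\PP(\Omega>x)\le CBe^{-x^2/(4\sigma^2)}$ for $x\ge\sigma$. Hence $\E\Omega^2\le C\sigma^2\log B$.

Put $G_j:=\gamma_j(Z)+\Omega$, so that $G_j\ge\max(\gamma_j(\xi),\sigma)$. Choose $i$ with $G_j\le i\sigma\le2G_j$. For $(f',a')\in\cK_j$, splitting $f'-\mu$ at $f_{ji}$ gives
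\begin{align}
|\ip{\xi,f'-\mu}|&\le G_j\nm{f'-f_{ji}}+a'+a^\circ_{ji}+(i\sigma+\Omega)\nm{f_{ji}-\mu}\notag\\
&\le G_j\nm{f'-\mu}+a'+3\big(i\sigma\nm{f_{ji}-\mu}+a^\circ_{ji}\big)\le7G_j\nm{f'-\mu}+4a'.\label{eq:anchor}
\end{align}

We always have $\nm{\wh\mu-Y}\le2\wh s$. If $\Omega>\wh s/4$, it follows that $\nm{\wh\mu-\mu}\le3\wh s+\Omega\le13\Omega$. In the next two steps we work on the event $\Omega\le\wh s/4$.

\medskip\noindent{\bf Second step: comparing two candidates.}
For a candidate $\mathsf c=(f_{\mathsf c},a_{\mathsf c},\ell_{\mathsf c})$, let
\[
z_{\mathsf c}:=Y-f_{\mathsf c},\qquad \zeta_{\mathsf c}:=\wh s^2-\ip{\xi,z_{\mathsf c}}=\wh s^2-\nm\xi^2+\ip{\xi,f_{\mathsf c}-\mu}.
\]
From $\wh s\le2\nm{z_{\mathsf c}}$ and $\nm\xi\le5\wh s/4$ we get
\begin{equation}\label{eq:zc}
\nm{f_{\mathsf c}-\mu}\le\tfrac72\nm{z_{\mathsf c}},\qquad \big|\wh s^2-\nm\xi^2\big|\le\tfrac92\Omega\nm{z_{\mathsf c}}.
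\end{equation}
With \eqref{eq:anchor}, this gives $|\zeta_{\mathsf c}|\le29G_j\nm{z_{\mathsf c}}+4a_{\mathsf c}$ for every $j\ge\ell_{\mathsf c}$.

Take two candidates with $\nm{z_{\mathsf c}}\ge\nm{z_{\mathsf c'}}$, so that $b_{\mathsf c}\le b_{\mathsf c'}$. Let $j$ be the larger of their levels. The map $z\mapsto\wh s^2z/\nm z^2$ is an inversion, so
\[
\nm{g_{\mathsf c}-g_{\mathsf c'}}=\frac{\wh s^2\nm{f_{\mathsf c}-f_{\mathsf c'}}}{\nm{z_{\mathsf c}}\nm{z_{\mathsf c'}}}.
\]
Consequently $b_{\mathsf c}\nm{f_{\mathsf c}-f_{\mathsf c'}}\le\nm{g_{\mathsf c}-g_{\mathsf c'}}$. Since $\nm{z_{\mathsf c}}^2-\nm{z_{\mathsf c'}}^2\le2\nm{z_{\mathsf c}}\nm{f_{\mathsf c}-f_{\mathsf c'}}$, we also have $(b_{\mathsf c'}-b_{\mathsf c})\nm{z_{\mathsf c'}}\le2\nm{g_{\mathsf c}-g_{\mathsf c'}}$. Therefore
\begin{align*}
|b_{\mathsf c}\zeta_{\mathsf c}-b_{\mathsf c'}\zeta_{\mathsf c'}|
&=\big|b_{\mathsf c}\ip{\xi,f_{\mathsf c}-f_{\mathsf c'}}+(b_{\mathsf c}-b_{\mathsf c'})\zeta_{\mathsf c'}\big|\\
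&\le59G_j\nm{g_{\mathsf c}-g_{\mathsf c'}}+5(b_{\mathsf c}a_{\mathsf c}+b_{\mathsf c'}a_{\mathsf c'}).
\end{align*}
As $2(59G_j)^2\le2^{14}(\gamma_j(Z)^2+\Omega^2)$, any two candidates satisfy
\begin{equation}\label{eq:pair}
2|b_{\mathsf c}\zeta_{\mathsf c}-b_{\mathsf c'}\zeta_{\mathsf c'}|\le\tfrac12\nm{g_{\mathsf c}-g_{\mathsf c'}}^2+\pen(\mathsf c)+\pen(\mathsf c')+2^{14}\Omega^2.
\end{equation}

\medskip\noindent{\bf Third step: the aggregate.}
Now let $\mathsf c:=(f,a,\ell)$. It is a candidate, because $\nm{Y-f}\ge\nm\xi-|\ip{\xi,e}|\ge\wh s-2\Omega\ge\wh s/2$. The derivative of \eqref{eq:crit2} at $\wh\rho$ towards the point mass at $\mathsf c$ is nonnegative. After expanding the squares, with $\mathsf c'\sim\wh\rho$, this reads
\[
\nm{Y-\wh\mu}^2+\E_{\wh\rho}\Big[-2\wh s^2b_{\mathsf c'}+\tfrac12\nm{g_{\mathsf c}-g_{\mathsf c'}}^2+\pen(\mathsf c')\Big]\le\nm{Y-g_{\mathsf c}}^2-2\wh s^2b_{\mathsf c}+\pen(\mathsf c).
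\]
For every $\rho$ we have the identity
\[
\nm{\E_\rho g_{\mathsf c'}-\mu}^2=\nm\xi^2+\nm{Y-\E_\rho g_{\mathsf c'}}^2+\E_\rho\big[-2\wh s^2b_{\mathsf c'}+2b_{\mathsf c'}\zeta_{\mathsf c'}\big].
\]
Use it for $\wh\rho$ and for the point mass at $\mathsf c$, and apply \eqref{eq:pair}. This gives
\[
\nm{\wh\mu-\mu}^2\le\nm{g_{\mathsf c}-\mu}^2+2\pen(\mathsf c)+2^{14}\Omega^2.
\]

Let $y:=\nm{f-\mu}$ and $b^*:=s^2/(s^2+y^2)$. By \eqref{eq:zc} and $|\ip{\xi,e}|\le\Omega$, we have $|\zeta_{\mathsf c}|\le8\Omega\nm{z_{\mathsf c}}$. Hence
\[
\nm{g_{\mathsf c}-\mu}^2=\min_{b'\in\R}\nm{\xi-b'z_{\mathsf c}}^2+\frac{\zeta_{\mathsf c}^2}{\nm{z_{\mathsf c}}^2}\le\nm{\xi-b^*(Y-f)}^2+64\Omega^2.
\]
Also by \eqref{eq:zc}, $b_{\mathsf c}\le\min(4,13\wh s^2/y^2)$.

\medskip\noindent{\bf Fourth step: expectations.}
We have $\E\nm{\xi-b^*(Y-f)}^2=(1-b^*)s^2$ and $\E\min(4,13\wh s^2/y^2)\le\min(4,13s^2/y^2)\le17b^*$. Including the event $\Omega>\wh s/4$, the conditional risk is at most
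\[
s^2-b^*(s^2-C_1a)+\mathrm{Rem},\qquad \mathrm{Rem}:=C\big(\E\gamma_\ell(Z)^2+\sigma^2\log B\big),
\]
for an absolute constant $C_1$. The same argument for $(Y_2,0)\in\cK_\ell$ bounds it by $s^2+\mathrm{Rem}$. So $s^2-C_1a$ may be replaced by its positive part. For every $b\ge0$,
\[
s^2-b^*(s^2-C_1a)_+\le s^2-\frac{(s^2-C_1a)_+^2}{s^2+y^2}\le(1-b)^2s^2+b^2y^2+2C_1ba.
\]
Integrate over the conditioning variables and apply Lemma~\ref{le:width}.\qed

\subsection{Proof of Theorem~\ref{th:main}}
Proposition~\ref{pr:agg} with $b=0$ and $\ell=1$ gives
\begin{equation}\label{eq:triv}
R_1(\wh\mu)\le s_1^2+C\sigma_1^2\log B.
\end{equation}
This covers $\omega_1=1$ in \eqref{eq:mainA} and $V=\{1\}$ in \eqref{eq:mainB}.

\medskip\noindent{\bf Proof of \eqref{eq:mainA}.}
Let $b:=1-\omega_1>0$ and $e_k:=(\E\nm{Y_k-\mu_1}_{\Gamma_1}^2)^{1/2}$. Let $l\in I$ minimise $e_l$. Since $\wh\Gamma$ is unbiased and independent of the sources, $\E a_{kl}\le2q(e_k+e_l)\le4qe_k$. Take
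\[
(f,a):=\sum_{k\in I}\frac{\omega_k}b(Y_k,a_{kl})\in\cK_1.
\]
Then $b\,\E a\le4qQ_1(\omega)$ and $(1-b)^2s_1^2+b^2\E\nm{f-\mu_1}^2=R_1(\omega)$. Proposition~\ref{pr:agg} and Lemma~\ref{le:width} give \eqref{eq:mainA}.

\medskip\noindent{\bf Proof of \eqref{eq:mainB}.}
Let $V':=V\setminus\{1\}$ be nonempty. Put $m':=|V'|$ and $\nu':=s^2(V')/s_1^2$, and write $r:=r(V)$, $\delta:=\delta(V)$. With $x=\tau+\nu'$ as in \eqref{eq:rx}, take $b:=1/(1+x)$. Then
\begin{equation}\label{eq:b}
(1-b)^2+b^2x=r,\qquad b^2m'\nu'\le\frac{m'\nu'}{1+\nu'}=\frac{m's^2(V)}{s_1^2}\le\kappa(V).
\end{equation}
Moreover, $\kappa(V')\le2\kappa(V)$. Indeed, if $s^2(V')\le s_1^2$ then $s^2(V')\le2s^2(V)$. Otherwise $\kappa(V)\ge|V|/2$, while $\kappa(V')\le|V|$.

Let $w_k:=s^2(V')/s_k^2$ for $k\in V'$ and $w_k:=0$ elsewhere, so that $\E\nm{Y_w-\mu_1}^2\le xs_1^2$. For $\omega=(1-b,bw)$ we have $R_1(\omega)\le rs_1^2$. By Jensen's inequality and \eqref{eq:b},
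\[
Q_1(\omega)\le b\sigma_1\sum_{k\in V'}w_k\sqrt{\nm{\Delta_k}^2+s_k^2}\le b\sigma_1s_1\sqrt{\tau+m'\nu'}\le\sigma_1s_1\sqrt{2\kappa(V)}.
\]
Thus \eqref{eq:mainA} bounds the relative risk by $r+C(\sqrt\delta+\delta)$. It remains to prove that, for every integer $\lambda\ge100$,
\begin{equation}\label{eq:lambda}
R_1(\wh\mu)/s_1^2\le r+C\big(r/\lambda+\lambda^2\delta\big).
\end{equation}
The choice $\lambda=\max(100,\lceil(r/\delta)^{1/3}\rceil)$ then gives the bound $r+C(r^{2/3}\delta^{1/3}+\delta)$, and \eqref{eq:mainB} follows.

If $\lambda>B$, apply Proposition~\ref{pr:agg} to $(Y_w,0)\in\cK_B$. The relative risk is at most $r+CB\delta$, which implies \eqref{eq:lambda}. If $\lambda^2\log B>c_0D$, then $\lambda^2\delta>c_0$, and \eqref{eq:lambda} follows from \eqref{eq:triv}.

In the remaining case, let $m:=\min(m',\lfloor c_0D/(\lambda^2\log B)\rfloor)\ge1$. Let $U$ consist of $m$ elements of $V'$ with the smallest $s_k$. Then $ms^2(U)\le m's^2(V')$ and $\kappa(U)\le\kappa(V')\le2\kappa(V)$. Put $y:=\lambda^2m'\nu'(\log B)/D$. Either $m=m'$ or $m\ge c_0D/(2\lambda^2\log B)$, so
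\[
\frac{s^2(U)}{s_1^2}\le\nu'+\frac{2y}{c_0},\qquad \frac{s^2(U)}{s_1^2}\cdot\frac{\lambda^2m\log B}D\le y.
\]
Let $\ell:=\min(B,\lfloor96\lambda^2\kappa(U)\rfloor)$, and let $f$ be the point of $\cF_\ell$ nearest to $\mu_1$. By Proposition~\ref{pr:list} with $\varrho^2=\tau s_1^2$, we have $\nm{f-\mu_1}^2/s_1^2\le x+C(x/\lambda+y)$ outside an event of probability at most $B^{-4}$.

On that event we use $\nm{f-\mu_1}\le\nm{Y_k-\mu_1}$, where $k$ minimises $s_k$ over $V'$. Here $\E\nm{Y_k-\mu_1}^2\le(\tau+m'\nu')s_1^2\le Bxs_1^2$. Every Gaussian vector satisfies $\E\nm X^4\le3(\E\nm X^2)^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $\sqrt3xs_1^2/B\le2xs_1^2/\lambda$ to the expectation. Hence
\[
\E\nm{f-\mu_1}^2/s_1^2\le x+C(x/\lambda+y).
\]
Apply Proposition~\ref{pr:agg} to $(f,0)\in\cK_\ell$. By \eqref{eq:b}, $b^2x\le r$ and $b^2y\le\lambda^2\delta$. Also $\ell(\log B)/d_1^{\rm e}\le192\lambda^2\delta$. This proves \eqref{eq:lambda}.\qed

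\section{Proofs for Section~\ref{se:minimax}}

In $\mathcal P(r,\varsigma)$ we have $s_1^2=D=d$ and $\kappa(V)\le\varsigma$ for all $V\ni1$. The upper bound of Theorem~\ref{th:minimax} follows from \eqref{eq:mainB} if $\varsigma\log B\le d$. Otherwise $\delta=1$, and it follows from $\nm{\wh\mu-Y_1}\le2\nm{Z_1}$, which gives $R_1(\wh\mu)\le9s_1^2$. We turn to the lower bound.

\subsection{A hidden group of neighbours}
\begin{lemma}\label{le:planted}
Let $0<\beta\le\alpha$, and let $m\le B^{1/3}$ be a positive integer. Put $\nu:=\varsigma/m$ and $\psi:=\alpha^2/(1+\alpha^2)$, and let $\delta$ be as in Theorem~\ref{th:minimax}. Suppose that $(\alpha-\beta)^2+\nu\le r/(1-r)$, and that either
\[
\text{\rm(i)}\ \ \beta^2\le\delta/6,\qquad\text{or}\qquad\text{\rm(ii)}\ \ \beta^2\le\nu/10\ \text{ and }\ \beta^2\psi+\beta^4/\nu\le\delta/12.
\]
Then the minimax relative risk over $\mathcal P(r,\varsigma)$ is at least $\psi(1-9/\sqrt d)$.
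\end{lemma}
\begin{proof}
Draw $g\sim\cN(0,I_d)$ and, independently, a uniform subset $S\subseteq I$ of size $m$. Set $\mu_1=\alpha g$, $\mu_k=\beta g$ for $k\in S$, and $\mu_k=0$ otherwise. The event $\mathcal A:=\{\nm g^2\le d\}$ has probability at least $1/2$. On $\mathcal A$, the distribution belongs to $\mathcal P(r,\varsigma)$, by \eqref{eq:rx} for $V=S\cup\{1\}$. It is thus enough to bound the average loss given $\mathcal A$. By sufficiency and convexity, we may assume that $\widetilde\mu$ is a function of $\mathbf Y=(Y_k)_{k\in[B]}$.

The vector $e:=\mu_1-\psi Y_1$ has law $\cN(0,\psi I_d)$ and is independent of $Y_1$. Let $h=h(\mathbf Y)$ be a unit vector collinear with $\widetilde\mu-\psi Y_1$. Then
\begin{equation}\label{eq:proj}
\nm{\widetilde\mu-\mu_1}^2\ge\nm e^2-\ip{h,e}^2.
\end{equation}

Let $\PP_0$ be the law under which $(g,S,Y_1)$ is as above, while the $Y_k$, $k\in I$, are independent $\cN(0,\varsigma I_d)$ vectors, independent of $(g,S,Y_1)$. The true joint law has density
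\[
L=\prod_{k\in S}\exp\Big(\frac\beta\varsigma\ip{g,Y_k}-\frac{\beta^2}{2\varsigma}\nm g^2\Big)
\]
with respect to $\PP_0$. With $M:=\E_0[ee^TL\one_{\mathcal A}\,|\,\mathbf Y]$, we have
\[
\E\big[\ip{h,e}^2\one_{\mathcal A}\big]=\E_0[h^TMh]\le(\E_0\tr M^2)^{1/2}.
\]
Under $\PP_0$, let $(g',S')$ be a conditionally independent copy of $(g,S)$ given $\mathbf Y$, and define $e'$ and $\mathcal A'$ from it. Integrating out the source observations gives
\[
\E_0\tr M^2=\E_0\big[\ip{e,e'}^2\Lambda\big],\qquad
\Lambda:=\one_{\mathcal A\cap\mathcal A'}\exp\big(K\beta^2\ip{g,g'}/\varsigma\big),\qquad K:=|S\cap S'|.
\]
Here $K$ is independent of $(g,g')$. The vectors $e,e'$ are independent, so $\E_0\ip{e,e'}^4=3\psi^4d(d+2)\le9\psi^4d^2$.

We claim that $\E_0[\Lambda^2\,|\,K]\le B^{K/3}$. Recall that $d\delta/\varsigma\le\log B$. Under (i), the claim holds because $\ip{g,g'}\le d$ on $\mathcal A\cap\mathcal A'$. Under (ii), put $t:=2K\beta^2/\varsigma\le2\beta^2/\nu\le1/5$. The coordinates of $(g,g')$ are independent standard normal pairs with correlation $\psi$. Hence
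\[
\E_0\big[e^{t\ip{g,g'}}\,\big|\,K\big]=\big(1-2t\psi-t^2(1-\psi^2)\big)^{-d/2}\le e^{d(2t\psi+t^2)}
\le\exp\Big(\frac{4Kd}\varsigma\Big(\beta^2\psi+\frac{\beta^4}\nu\Big)\Big),
\]
which is at most $B^{K/3}$. This proves the claim.

Since $\E_0\binom Kj\le\binom mj(m/(B-1))^j$, we obtain
\[
\E_0\Lambda^2\le\E_0(1+B^{1/3})^K\le\exp\Big(\frac{m^2B^{1/3}}{B-1}\Big)\le\exp(2)\le9.
\]
By the Cauchy--Schwarz inequality, $\E_0\tr M^2\le9\psi^2d$. Thus $\E[\ip{h,e}^2\one_{\mathcal A}]\le3\psi\sqrt d$. As $\nm e^2$ has variance $2\psi^2d$, we also have $\E[\nm e^2\one_{\mathcal A}]\ge\psi d\,\PP(\mathcal A)-\psi\sqrt{2d}$. By \eqref{eq:proj},
\[
\E\big[\nm{\widetilde\mu-\mu_1}^2\,\big|\,\mathcal A\big]\ge\psi d-2(3+\sqrt2)\psi\sqrt d\ge\psi d\,(1-9/\sqrt d).\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{th:minimax}}\mbox{}

\medskip\noindent{\bf First case: $r\le\delta/16$.}
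Take $\alpha=\beta=\sqrt{\delta/6}$ and $m=\lceil\varsigma/r\rceil\le d$. Then $\nu\le r$, condition (i) holds, and $\psi\ge\delta/7$. For $d_0$ large enough, Lemma~\ref{le:planted} bounds the minimax relative risk below by $\delta/8\ge r+\delta/16$. This suffices because $\Phi(r,\delta)\le2\delta$.

\medskip\noindent{\bf Second case: $r>\delta/16$.}
Put $\phi:=\min(r^{2/3}\delta^{1/3},\delta^{1/2})$. Then
\[
\delta/7\le\phi\le3r,\qquad \phi\ge r\sqrt\delta,\qquad \Phi(r,\delta)\le8\phi.
\]
Let $c_1:=1/120$ and $m:=\lceil2\varsigma/(c_1\phi)\rceil$, so that $c_1\phi/4\le\nu\le c_1\phi/2$. Since $\varsigma/\delta\le d$, we have $m\le3360\,d\le B^{1/3}$ for $d_0$ large enough. Put $x:=r/(1-r)\in[r,2r]$, and choose
\[
\beta:=c_1\phi/\sqrt r,\qquad \alpha:=\beta+\sqrt{x-\nu}.
\]
Then $(\alpha-\beta)^2+\nu=x$. Moreover $x-\nu\ge r/4$ and $\psi\le\alpha^2\le3r$. Condition (ii) holds, because
\[
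\frac{\beta^2}\nu\le\frac{4c_1\phi}r\le\frac1{10},\qquad
\beta^2\psi\le3c_1^2\phi^2\le3c_1^2\delta,\qquad
\frac{\beta^4}\nu\le\frac{4c_1^3\phi^3}{r^2}\le4c_1^3\delta.
\]
Next, $\alpha^2\ge x-\nu+\beta\sqrt r\ge x+c_1\phi/2$. As $x\le1$ and $\alpha^2\le3/2$,
\[
\psi-r=\frac{\alpha^2-x}{(1+\alpha^2)(1+x)}\ge\frac{c_1\phi}{10}.
\]
Finally, $\delta d\ge\log d$, so for $d_0$ large enough
\[
\frac{9\psi}{\sqrt d}\le\frac{27r}{\sqrt d}\le\frac{27\phi}{\sqrt{\log d}}\le\frac{c_1\phi}{20}.
\]
By Lemma~\ref{le:planted}, the minimax relative risk is at least $r+c_1\phi/20\ge r+c\,\Phi(r,\delta)$.\qed

\end{document}
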